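# A Short Proof of the Generalized Weisfeiler-Leman Hierarchy for Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) introduced the $k$-dimensional generalized Weisfeiler-Leman test ($k$-GWL) for hypergraphs, in an oblivious and a folklore variant. Their main theorem states that each variant becomes strictly more expressive whenever $k$ increases. Its proof reduces to graphs and then invokes the Cai-Fürer-Immerman lower bound. We give an elementary proof that uses no external result. The even and the odd subsets of a $(k+1)$-element set give $k$-GWL identical input, while $(k+1)$-GWL separates them at initialization. One matching argument shows that raising the dimension loses no information. The proof covers every $k\ge1$ and also compares the two variants with each other. The same example shows that a further claimed equivalence between the variants fails for the tests as defined, and we prove a corrected version.

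## 1. Introduction

Hypergraphs record interactions among groups of arbitrary size, and neural networks on hypergraphs are commonly assessed by the pairs of inputs they can tell apart. The usual benchmark is 1-GWL, which refines colors by passing them between vertices and hyperedges (Huang & Yang, 2021; Feng et al., 2024). Zhang et al. (2025) lifted this test to $k$-tuples, obtaining the oblivious test $k$-GOWL and the folklore test $k$-GFWL. Their hierarchy theorem (Theorems 5.2 and 5.3 there) says that both tests gain power strictly from dimension $k$ to $k+1$, for all $k\ge 1$.

Their proof has three parts. An induction for each variant shows that dimension $k+1$ is at least as powerful as dimension $k$. A reduction theorem identifies $k$-GWL with $k$-WL on simple graphs. The theorem of Cai, Fürer and Immerman (1992), abbreviated CFI, then supplies separating graphs. Most of the difficulty lies in this last citation, whose proof needs a gadget construction, suitable base graphs, and a winning strategy in a pebble game. **For hypergraphs, neither the reduction nor the CFI theorem is needed.**

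In this paper, we replace both by a parity argument on $k+1$ vertices, which requires no analysis of color refinement. We also prove containment for both variants at once, including a step that the original induction leaves implicit: recovering tuple positions from unordered hyperedges. Together these give the full hierarchy theorem in a stronger form (Theorem 4.1).

Furthermore, our example contradicts two other claims of Zhang et al. (Corollary 4.2). We repair the one that relates the two variants (Theorem 4.3). The proof of the hierarchy theorem does not depend on these additions.

## 2. Related Work

### 2.1. Hierarchies for Graphs

Cai et al. (1992) proved the fundamental lower bound for WL on graphs, and compact versions of their construction are available (e.g., Roberson, 2022). Graph examples must control the refinement itself, because for $k\ge2$ a vertex bijection that preserves all initial colors is already a graph isomorphism. Hella (1996) introduced the bijective pebble game. The relation in our Lemma A.2 is modeled on a winning strategy in that game, although we use no theorem about games. Grohe (2021) gave a direct proof that the folklore test on graphs matches the oblivious test one dimension higher. Theorem 4.3 adapts that argument.

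### 2.2. Hierarchies for Hypergraphs

The closest work is Zhang et al. (2025), to whom the tests and the hierarchy theorem are due. Luo et al. (2023) and Jiang et al. (2026) give hierarchies of hypergraph networks by arity and by hypertree width, both relying on CFI. Aivasiliotis et al. (2026) study a different, relational WL test.

The set systems we use are classical. That even and odd subsets look alike after one point is removed is the basis of the $k$-out-of-$k$ visual secret sharing scheme of Naor & Shamir (1995). Subset parity also appears inside the CFI gadget. For $k=2$, our example is the familiar fact that a triangle and a single triple have the same clique expansion. Our observation is that these set systems separate the levels of GWL with no further construction.

## 3. Preliminary on the k-GWL Algorithm

We recall the definitions from Section 4 of Zhang et al. (2025). A hypergraph $H=(V,E,X)$ has $n\ge1$ vertices, hyperedges $E$, and vertex features $X$. Write $[k]=\{1,\dots,k\}$. For a tuple $s$, let $\theta_j(s,w)$ be the result of putting $w$ in position $j$, and let $(s,w)$ be the result of appending $w$. A **re-indexing** of $s\in V^k$ is a tuple $s\sigma=(s_{\sigma(1)},\dots,s_{\sigma(\ell)})$, where $\sigma:[\ell]\to[k]$ is any map and $\ell\ge0$. A tuple is **injective** if its entries are distinct.

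### 3.1. Initial Colors

Let $W$ be the set of entries of $s$. The sub-hypergraph induced by $s$ has vertex set $W$ with the inherited features. Its hyperedges are the intersections $e\cap W$, for $e\in E$, that have at least two elements. Repeated intersections may be counted with or without multiplicity, as our proofs hold either way.

Tuples $s,s'$ have the same **type**, written $\mathrm{ISO}(s)=\mathrm{ISO}(s')$, if $s_i\mapsto s'_i$ is a well-defined isomorphism between their induced sub-hypergraphs. The type of $s$ therefore determines which entries of $s$ are equal, and it determines the type of each re-indexing $s\sigma$.

### 3.2. Tuple Hypergraphs and Refinement

Each variant builds a hypergraph on $V^k$. The oblivious variant has one hyperedge $L(s,j)$ for each $s\in V^k$ and $j\in[k]$. The folklore variant has one hyperedge $F(s,w)$ for each $s\in V^k$ and $w\in V$:

$$
L(s,j)=\{\theta_j(s,w): w\in V\},\qquad F(s,w)=\{s,\theta_1(s,w),\dots,\theta_k(s,w)\}. \tag{1}
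$$

These hyperedges are unordered sets. Different indices give different hyperedges even when the sets coincide, but the algorithm does not see the indices.

We regard tuples and hyperedges as the **nodes** of the incidence graph. Table 1, read off from (1), lists each neighbor exactly once.

*Table 1. Neighbors in the incidence graph.*

| Variant | Node | Neighbors |
|---|---|---|
| oblivious | $L(s,j)$ | $\theta_j(s,w)$ for $w\in V$ |
| oblivious | $s$ | $L(\theta_j(s,w),j)$ for $j\in[k]$, $w\in V$ |
| folklore | $F(s,w)$ | $s$, and $\theta_j(s,w)$ for each $j$ with $s_j\ne w$ |
| folklore | $s$ | $F(s,w)$ for $w\in V$, and $F(\theta_j(s,w),s_j)$ for $j\in[k]$, $w\ne s_j$ |

Initially each tuple is colored by its type, and all hyperedges share one further color. A round updates first the hyperedges and then the tuples. The new color of a node encodes its old color and the multiset of its neighbors' colors.

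Run on $H$ and $H'$ together, this process eventually stops splitting color classes. The resulting coloring is **stable**: nodes of equal color have equally many neighbors of each color. The test **distinguishes** $H$ and $H'$ if their multisets of stable tuple colors differ.

## 4. Theoretical Properties

We state the results here and prove them in Appendix A. For tests $A$ and $B$, write $B\preceq A$ if $A$ distinguishes every pair that $B$ distinguishes. Write $A\cong B$ if the converse also holds, and $A\succ B$ if it does not.

### 4.1. The GWL Hierarchy

**Theorem 4.1.** *For all $k\ge1$ and all $A,B\in\{\mathrm{GOWL},\mathrm{GFWL}\}$,*

$$(k+1)\text{-}A\ \succ\ k\text{-}B.$$

*Strictness is witnessed by two featureless hypergraphs on $k+1$ vertices.*

The two cases with $A=B$ are exactly Theorems 5.2 and 5.3 of Zhang et al. (2025). Like those theorems, Theorem 4.1 concerns arbitrary hypergraphs. It does not reprove the CFI theorem for graphs.

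### 4.2. Connection with 1-GWL and between the Variants

Zhang et al. also assert that $(k+1)$-GOWL $\cong$ $k$-GFWL for $k\ge2$ (their Theorem 5.4), and that 2-GOWL is stronger than 1-GWL. Here 1-GWL means refinement on the incidence graph of the input itself. Neither assertion holds under their definitions.

**Corollary 4.2.** *For every $k\ge1$, there is a pair of hypergraphs that both $(k+1)$-GOWL and 1-GWL distinguish, but neither $k$-GOWL nor $k$-GFWL does.*

Thus the bottom level of the hierarchy must be the case $k=1$ of (1), as it is in the original induction, and cannot be replaced by 1-GWL.

The published argument for their Theorem 5.4 uses the type of $(s,w)$ and the order of the substitutions, and $F(s,w)$ records neither. Let $k$-GFWL$^+$ be the test that includes both, as in Grohe (2021). It starts from $f^{(0)}(s)=\mathrm{ISO}(s)$ and iterates

$$
f^{(t+1)}(s)=\Big(f^{(t)}(s),\ \{\!\{\big(\mathrm{ISO}(s,w),f^{(t)}(\theta_1(s,w)),\dots,f^{(t)}(\theta_k(s,w))\big): w\in V\}\!\}\Big). \tag{2}
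$$

For this test the equivalence holds, and the hierarchy remains strict.

**Theorem 4.3.** *For $k\ge2$, $(k+1)$-GOWL $\cong$ $k$-GFWL$^+$. For $k\ge1$, $(k+1)$-GFWL$^+$ $\succ$ $k$-GFWL$^+$.*

## 5. Conclusion

The $k$-GWL test reads the input hyperedges only through their intersections with sets of at most $k$ vertices. These intersections do not determine a hypergraph on $k+1$ vertices, and this alone separates consecutive levels. It also shows that no fixed level subsumes 1-GWL, so a tuple-based test intended to extend 1-GWL needs additional information about the input hyperedges.

## A. Proof

Throughout, $H$ and $H'$ have vertex sets $V$ and $V'$. If some test fails to distinguish them, counting tuples gives $|V|=|V'|=n$.

**Lemma A.1.** *If a bijection $V\to V'$ preserves the types of all $k$-tuples, then neither $k$-GOWL nor $k$-GFWL distinguishes $H$ and $H'$.*

*Proof.* The hyperedges in (1) depend only on the vertex set. The bijection therefore induces an isomorphism between the initially colored tuple hypergraphs. $\square$

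The next lemma is proved directly after the theorem.

**Lemma A.2.** *Let $m\ge3$, and suppose that $m$-GOWL or $m$-GFWL fails to distinguish $H$ and $H'$. Then there is a relation $\sim$ between tuples over $V$ and tuples over $V'$ of the same length such that:*

*(a) the empty tuples are related;*

*(b) if $s\sim s'$, then $\mathrm{ISO}(s)=\mathrm{ISO}(s')$, and $s\sigma\sim s'\sigma$ for every re-indexing;*

*(c) if $s\sim s'$ have length less than $m$, there is a bijection $h:V\to V'$ with $(s,w)\sim(s',h(w))$ for all $w\in V$.*

**Theorem A.3** (Theorem 4.1 in the main text). *For $k\ge1$ and any variants $A,B$, we have $(k+1)$-$A\succ k$-$B$, with a featureless separating pair on $k+1$ vertices.*

*Proof.* **Proof of separation.** Let $P_0$ and $P_1$ have vertex set $[k+1]$. Among the subsets with at least two elements, give $P_0$ those of even size and $P_1$ those of odd size.

The entry set $W$ of any $k$-tuple misses some vertex $z$. The map $e\mapsto e\mathbin{\triangle}\{z\}$ is a bijection from the even subsets to the odd subsets, and it preserves $e\cap W$. Whenever $|e\cap W|\ge2$, both $e$ and its image have at least two elements, so both are hyperedges. Hence each $k$-tuple has the same type in $P_0$ as in $P_1$. By Lemma A.1, $k$-$B$ does not distinguish them.

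Exactly one of $P_0,P_1$ has a hyperedge of size $k+1$. There the tuple $(1,\dots,k+1)$ has a type that does not occur in the other hypergraph. So $(k+1)$-$A$ distinguishes them at initialization.

**Proof of containment.** Suppose that $(k+1)$-$A$ does not distinguish $H$ and $H'$. If $k=1$, the types of the pairs $(v,v)$ show that $H$ and $H'$ have the same multiset of vertex features, and Lemma A.1 applies.

For $k\ge2$, take $\sim$ from Lemma A.2 with $m=k+1$. Extend it to the hyperedges of $k$-$B$ by setting

$$
L(s,j)\sim L(s',j)\ \text{ if } s\sim s',\qquad F(s,w)\sim F(s',w')\ \text{ if } (s,w)\sim(s',w').
$$

The neighbors of two related nodes can be matched bijectively in related pairs. Indeed, every neighbor in Table 1 is specified by a re-indexing of $(s,w)$, subject only to conditions on which entries of $(s,w)$ are equal. By (b), we obtain the matching by replacing $(s,w)$ with $(s',w')$ in the third row, and with the tuple $(s',h(w))$ from (c) in the other rows.

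Related nodes have equal initial colors, so by induction they have equal colors after every update. Starting from (a) and applying (c) one position at a time gives a bijection $V^k\to V'^k$ that pairs related tuples. Hence $k$-$B$ does not distinguish $H$ and $H'$. $\square$

*Proof of Lemma A.2.* If $n<m$, take an $m$-tuple $S$ listing all of $V$, and a tuple $S'$ over $V'$ of the same type. The map $g:S_i\mapsto S'_i$ is a bijection $V\to V'$ preserving all types, so we may relate each $s$ to $g(s)$.

Now let $n\ge m$, and let $C$ be the stable coloring of the given $m$-dimensional test. For an injective $m$-tuple $S$, let $N_i(S)$ be the set of injective tuples that agree with $S$ outside position $i$.

**Recovering positions.** We claim that, for each $i$,

$$
C(S)\ \text{ determines }\ \{\!\{C(U):U\in N_i(S)\}\!\}. \tag{3}
$$

Call a tuple an *$ij$-tuple* if $\{i,j\}$ is its only pair of positions with equal entries. Say that a hyperedge has *axis $j$* if it contains an injective tuple and, for every $i\ne j$, an $ij$-tuple. By stability, each of these properties depends only on the color of the node. Stability also shows, by induction on length, that $C(S)$ determines the number of walks from $S$ with any prescribed sequence of colors. It thus suffices to describe, using these properties, walks from $S$ that end equally often at each element of $N_i(S)$ and nowhere else.

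*Oblivious variant.* The non-injective members of $L(S,j)$ are the $ij$-tuples $\theta_j(S,S_i)$ for $i\ne j$. Since $m\ge3$, its only axis is $j$. The hyperedges containing $S$ are $n$ copies of each $L(S,j)$. So the walks

$$S\ \to\ \text{hyperedge with axis } i\ \to\ \text{injective tuple}$$

end exactly $n$ times at each element of $N_i(S)$, and nowhere else.

*Folklore variant.* If $F(U,w)$ has an injective member, then $(U,w)$ has at most one pair of equal entries. If there is no such pair, all members are injective. If the pair is $U_a=U_b$, all non-injective members are $ab$-tuples. Since $m\ge3$, neither case has an axis. Hence the hyperedges with axis $j$ are exactly

$$F(U,U_j)=\{U\}\cup\{\theta_i(U,U_j):i\ne j\},\qquad U\text{ injective}.$$

Here $U$ is the only injective member and $\theta_i(U,U_j)$ is the only $ij$-tuple. Given $i$, fix any $j\neq i$ and consider the walks

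$$S\ \to\ \text{axis } j\ \to\ ij\text{-tuple}\ \to\ \text{axis } j\ \to\ \text{injective tuple}.$$

The first two steps are forced and lead to $\theta_i(S,S_j)$. The last two lead once to each injective $U$ with $\theta_i(U,U_j)=\theta_i(S,S_j)$, that is, once to each element of $N_i(S)$. This proves (3).

**Defining the relation.** Put $S\sigma\sim S'\sigma$ for all injective $S\in V^m$ and $S'\in V'^m$ with $C(S)=C(S')$, and all re-indexings $\sigma$. Such a pair $S,S'$ exists because $n\ge m$ and the color multisets agree. This gives (a), and (b) is immediate.

For (c), let $s=S\sigma$ and $s'=S'\sigma$ have length less than $m$. Then $\sigma$ misses some position $i$. By (3), there is a bijection

$$h:V\setminus\{S_l:l\ne i\}\to V'\setminus\{S'_l:l\ne i\}\quad\text{with}\quad C(\theta_i(S,w))=C(\theta_i(S',h(w))).$$

The injective tuples $\theta_i(S,w)$ and $\theta_i(S',h(w))$ witness $(s,w)\sim(s',h(w))$. Complete $h$ by setting $h(S_l)=S'_l$ for $l\ne i$. For these vertices, $S$ and $S'$ themselves are witnesses. $\square$

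This completes the proof of the hierarchy theorem. The remaining proofs concern Section 4.2 only.

**Corollary A.4** (Corollary 4.2 in the main text). *The pair $P_0,P_1$ is distinguished by $(k+1)$-GOWL and by 1-GWL, but by neither $k$-GOWL nor $k$-GFWL.*

*Proof.* Only the claim about 1-GWL remains. After one round, the color of a vertex records the sizes of the hyperedges containing it. The size $k+1$ occurs in exactly one of $P_0,P_1$. $\square$

**Theorem A.5** (Theorem 4.3 in the main text). *For $k\ge2$, $(k+1)$-GOWL $\cong$ $k$-GFWL$^+$. For $k\ge1$, $(k+1)$-GFWL$^+$ $\succ$ $k$-GFWL$^+$.*

*Proof.* Let $m\ge3$ and $k<m$, and suppose that $m$-GOWL does not distinguish $H$ and $H'$. By Lemma A.2(b), (c) and induction on $t$ in (2), related $k$-tuples have the same color $f^{(t)}$. As before, some bijection $V^k\to V'^k$ pairs related tuples. Hence

$$
k\text{-GFWL}^+\preceq m\text{-GOWL}\qquad(m\ge3,\ k<m). \tag{4}
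$$

Conversely, suppose that $k$-GFWL$^+$ does not distinguish $H$ and $H'$, and let $f$ be its stable coloring on the two hypergraphs together. For a permutation $\pi$ of $[k]$ we have $\theta_i(s\pi,w)=\theta_{\pi(i)}(s,w)\pi$. Induction in (2) therefore shows that $f(s)$ determines $f(s\pi)$. For a $(k+1)$-tuple $S$, let $S^{-j}$ be $S$ with position $j$ deleted, and put

$$D(S)=\big(\mathrm{ISO}(S),f(S^{-1}),\dots,f(S^{-(k+1)})\big).$$

Fix $j$ and let $s=S^{-j}$. The tuple $\theta_j(S,w)$ is a permutation of $(s,w)$, and its $k+1$ deletions are permutations of $s,\theta_1(s,w),\dots,\theta_k(s,w)$. All these permutations depend only on the positions involved. By stability of (2),

$$
f(S^{-j})\ \text{ determines }\ \{\!\{D(\theta_j(S,w)):w\in V\}\!\}. \tag{5}
$$

The oblivious hyperedges containing $S$ are $n$ equally colored copies of each $L(S,j)$. By (5) and induction on the rounds, $D(S)$ determines the $(k+1)$-GOWL colors of $S$ and of each $L(S,j)$. Taking $j=k+1$ in (5) and summing over $s$ shows that $H$ and $H'$ have the same multiset of $D$-values. So $(k+1)$-GOWL does not distinguish them. Together with (4), this proves the equivalence for $k\ge2$.

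Finally, for $k\ge1$,

$$k\text{-GFWL}^+\preceq(k+2)\text{-GOWL}\cong(k+1)\text{-GFWL}^+.$$

The parity pair on $k+2$ vertices makes the first relation strict. It agrees on the types of all tuples of length at most $k+1$, and these are all that $k$-GFWL$^+$ reads. $\square$

## B. Illustrative Examples

*Table 2. The first three separating pairs.*

| $k$ | Hyperedges of $P_0$ | Hyperedges of $P_1$ | Common induced hyperedges on $[k]$ |
|---|---|---|---|
| 1 | 12 | none | none |
| 2 | 12, 13, 23 | 123 | 12 |
| 3 | 12, 13, 14, 23, 24, 34, 1234 | 123, 124, 134, 234 | 12, 13, 23, 123 |

For $m=3$, $i=1$ and $j=2$, the folklore walks in the proof of Lemma A.2 are

$$(a,b,c)\to F\big((a,b,c),b\big)\to(b,b,c)\to F\big((w,b,c),b\big)\to(w,b,c),\qquad w\notin\{b,c\}.$$

The first half overwrites position 1 with a copy of position 2. The second half undoes this in every possible way.
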